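# An interior-point trust-region algorithm with sublogarithmic dependence on the accuracy for strongly convex quadratic minimization subject to smooth convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex quadratic function of $n$ variables over a bounded set given by $m$ convex constraints with Lipschitz Hessians and a known strictly feasible point. The objective is assumed strongly convex or, more generally, a second-order condition is assumed at one optimal multiplier. For every fixed $\delta>0$, we compute a feasible $\epsilon$-solution in $\mathrm{poly}(n,m,\log\kappa)\,(\log\frac1\epsilon)^{\delta}$ operations of exact real arithmetic with square roots. Here $\kappa$ bounds the size, smoothness, Slater and curvature constants. Standard interior-point bounds are linear in $\log\frac1\epsilon$. Strict complementarity and independence of the active gradients are not assumed.

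**Key words.** interior-point algorithm, self-concordant barrier, trust-region subproblem, degeneracy, arithmetic complexity.

## 1 Introduction

Minimizing over a convex set by steps inside inscribed ellipsoids originates with Dikin [4]. For a convex quadratic objective and a set with a self-concordant barrier of parameter $\vartheta$, Lu and Yuan [6] proved that an interior-point trust-region method needs $O(\vartheta\log\frac{\vartheta}{\epsilon\eta_0})$ steps, where $\eta_0$ is the initial weight of the objective. The short-step method of Nesterov and Nemirovskii [9] has $\sqrt\vartheta$ in place of the leading $\vartheta$. These bounds, like those of cutting-plane methods, are linear in $\log\frac1\epsilon$.

Better dependence on $\epsilon$ is known in several settings. Ye [15] obtained $\log\log\frac1\epsilon$ for a single ball constraint. Renegar [12] obtained it for semialgebraic problems, at a cost exponential in the dimension. Local methods, such as those of Hager [5] and Anitescu [1], converge superlinearly on degenerate problems. However, the region of fast convergence of the first can be arbitrarily small near degeneracy, and the second takes the solution of a quadratically constrained program as one step. For linear constraints there are bounds free of $\epsilon$: see Vavasis and Ye [14], Cui, Li and Miao [3], and the strongly polynomial bound for linear programming in [13]. Those results do not cover curved constraints.

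We prove that, for every fixed $\delta>0$, the factor $\log\frac1\epsilon$ can be replaced by $(\log\frac1\epsilon)^\delta$ while the total arithmetic work stays polynomial in $n$, $m$ and $\log\kappa$. For fixed $m$ the work is polynomial in $\log\log\frac1\epsilon$. Our setting is narrower than that of [6]. The set is given by smooth convex inequalities, and we need a curvature condition, which holds whenever the objective is strongly convex. To our knowledge, no bound polynomial in these parameters and sublinear in $\log\frac1\epsilon$ was known even for projecting a point onto an intersection of ellipsoids.

The method searches for a scaling of the constraints under which one well-conditioned barrier problem already gives an accurate solution. The search adapts the recursion with masses, pivots and reweighting that OpenAI [10, 11] introduced for mean-payoff games, and the idea of Lemma 3.3 belongs to those papers. Our main task is to supply that recursion, for nonlinear constraints, with the information it needs at a cost polynomial in $\log\log\frac1\epsilon$ (Lemmas 3.1 and 3.2). The outer use of quadratic constraint models follows [1]. Taking very long steps between a few critical parameter values is an idea found in Monteiro and Tsuchiya [7].

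## 2 Self-concordant barrier and its properties

This section collects the tools used in Section 3. Unmarked norms are Euclidean or spectral, and $\log=\log_2$. An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. All constants in $O(\cdot)$ are absolute.

**Definition 2.1** ([9]). A convex $C^3$ function $f$ on an open convex set is *self-concordant* if it tends to infinity at the boundary and $|f'''(y)[h,h,h]|\le 2\langle h,f''(y)h\rangle^{3/2}$ for all $y,h$.

Suppose $f''\succ0$. Write $\|h\|_y=\langle h,f''(y)h\rangle^{1/2}$, and let $\nu=\nu_f(y)=\langle f'(y),f''(y)^{-1}f'(y)\rangle^{1/2}$ be the Newton decrement. The trust-region subproblem
$$\min\Big\{\langle f'(y),h\rangle+\tfrac12\|h\|_y^2:\ \|h\|_y\le \frac{\nu}{1+\nu}\Big\}$$
has the solution $h=-f''(y)^{-1}f'(y)/(1+\nu)$. We call the computation of $\nu$ and $y^+=y+h$ a *trust-region step*. The next lemma is in Sections 5.1–5.2 of Nesterov [8].

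**Lemma 2.1.** *Let $f$ be self-concordant, with $f''\succ0$ and minimizer $y_f$. Then $f(y)-f(y^+)\ge\nu-\ln(1+\nu)$. If $\nu\le\frac14$, then*
$$\nu_f(y^+)\le2\nu^2,\qquad f(y)-f(y_f)\le\nu^2,\qquad \|y-y_f\|_y\le\tfrac13 .$$

In particular, a step with $\nu>\frac14$ decreases $f$ by more than $\frac1{40}$. Hence $f(y)-f(y_f)\le\frac1{40}$ implies $\nu\le\frac14$.

For $R\ge2$ we use the following barrier for the ball $\|y\|<R$ in $\mathbb R^m$:
$$b(y)=-\frac{R^2}{2}\ln\Big(1-\frac{\|y\|^2}{R^2}\Big),\qquad b'(y)=\frac{y}{1-\|y\|^2/R^2}.$$
It is self-concordant, it increases with $\|y\|$, and $b''\succeq I$. Call $\psi$ *compatible* if it is convex and $C^3$ near the closed ball and satisfies, on that ball,
$$|\psi'''(y)[h,h,h]|\le R^{-1}\|h\|\,\langle h,\psi''(y)h\rangle. \tag{2.1}$$
This is a form of the compatibility condition of [9]. It is preserved by positive scaling and by adding a convex quadratic.

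**Lemma 2.2.** *If $\psi$ is compatible, then $\psi+b$ is self-concordant. For $y$ and $y+h$ in the ball,*
$$\tfrac1{15}\langle h,\psi''(y)h\rangle\le\psi(y+h)-\psi(y)-\langle\psi'(y),h\rangle\le4\langle h,\psi''(y)h\rangle. \tag{2.2}$$

*Proof.* Put $P=\langle h,\psi''h\rangle$ and $B=\langle h,b''h\rangle\ge\|h\|^2$. The third derivative of $\psi+b$ along $h$ is at most $\sqrt B\,P+2B^{3/2}\le2(P+B)^{3/2}$ in absolute value. Along a chord of the ball, (2.1) and Gronwall's inequality show that the second derivative of $\psi$ changes by a factor of at most $\exp(2)$. Integrating twice gives (2.2). □

We also need two facts about the ellipsoid method; see Ben-Tal and Nemirovski [2].

**Lemma 2.3.** *The smallest ellipsoid containing a given half of an ellipsoid in $\mathbb R^m$ can be computed in $O(m^2)$ operations, and the ratio of the volumes is at most $\exp(-\frac1{2m+2})$. A convex function that varies by at most $V$ on a ball in $\mathbb R^n$ can be minimized over that ball to accuracy $\epsilon'$ with $O(n^2\log(2+V/\epsilon'))$ evaluations of a value and a subgradient, and $O(n^2)$ operations per evaluation.*

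## 3 The interior-point trust-region algorithm

We now state the algorithm and bound its complexity. The problem is
$$\min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad x\in K=\{x\in\mathbb R^n: g_j(x)\le0,\ j=1,\dots,m\},$$
where $Q\succeq0$ and the $g_j$ are convex and $C^2$. An *evaluation* returns the values, gradients and Hessians of all $g_j$ at one point. We place the strictly feasible point at the origin and assume that a number $\kappa\ge2$ with the following properties is known.

**(A1)** We have $g_j(0)\le-1/\kappa$, $K\subseteq\{\|x\|\le\kappa\}$ and $\|Q\|,\|c\|\le\kappa$. On $\{\|x\|\le2\kappa\}$, the quantities $|g_j|,\|g_j'\|,\|g_j''\|$ and the Lipschitz constant of $g_j''$ are at most $\kappa$.

**(A2)** For some minimizer $x^*$ and some Lagrange multiplier $\lambda^*\ge0$ at $x^*$,
$$Q+\sum_j\lambda_j^*\big(g_j''(x^*)+g_j'(x^*)g_j'(x^*)^T\big)\succeq I/\kappa .$$

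Multipliers exist by (A1), so **(A2) is automatic if $Q\succeq I/\kappa$**. It also allows singular $Q$, for example when a strongly convex constraint has a positive multiplier. The algorithm does not know $\lambda^*$.

For $0<\epsilon\le\frac12$ put
$$\Gamma=mn\kappa,\quad L=\log(\Gamma/\epsilon),\quad \ell=\lceil\log L\rceil,\quad k=\lceil15\log(4m)\rceil,$$
$$N=2m,\quad R=10^4N^3,\quad \gamma=(20N)^{-2},\quad Y=\kappa^3,\quad \rho=(48\kappa^3mR)^{-1}.$$
Since $-\kappa^2\le q(x^*)\le q(0)+\sum_j\lambda_j^*g_j(0)$, we have $\lambda^*\in[0,Y]^m$.

Let $\bar g_j=\chi\circ g_j$, where $\chi(t)=t+\sqrt{1+t^2}-1$. The function $\chi$ is convex and increasing, with $\chi(0)=0$ and $\chi'(0)=\chi''(0)=1$. So the $\bar g_j$ are convex, define the same set $K$ and admit the same multiplier $\lambda^*$. Condition (A2) becomes
$$Q+\sum_j\lambda_j^*\bar g_j''(x^*)\succeq I/\kappa. \tag{3.1}$$
On $\{\|x\|\le2\kappa\}$ we have $\|\bar g_j''\|\le2\kappa^2$, and $\bar g_j''$ has Lipschitz constant $\kappa^{O(1)}$.

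At the current point $\bar x$, let $\hat g_j$ be the second-order Taylor polynomial of $\bar g_j$. Set
$$\mathcal L(x,\lambda)=q(x)+\sum_j\lambda_j\hat g_j(x),\qquad A(\lambda)=Q+\sum_j\lambda_j\hat g_j''.$$
Whenever $A(\lambda)\succ0$, let $x(\lambda)$ and $d(\lambda)$ be the minimizer and the minimum of $\mathcal L(\cdot,\lambda)$. Here $\lambda$ may have negative entries.

Given a cube $C_w=w+[-\rho,\rho]^m$ and a tolerance $\omega$, our subproblem is to find $\hat x$ with
$$\max_{\lambda\in C_w}\mathcal L(\hat x,\lambda)\le\max_{\lambda\in C_w}d(\lambda)+\omega. \tag{3.2}$$
Write $\phi(y)=-d(w+\rho y)$, and let $t(y)=(\mathbf 1+y,\mathbf 1-y)\in\mathbb R^N$ be the slacks of the cube $[-1,1]^m$. For a scaling $u\in\mathbb R^N$ and $\eta>0$, put $D=\mathrm{diag}(2^{-u_i})$ and $\hat t(y)=\sqrt\eta\,Dt(y)$. On $\{\|y\|<R,\ \xi>0\}$ we define the merit function
$$F_{u,\eta}(y,\xi)=\eta\phi(y)+b(y)+\frac{\|\xi-\hat t(y)\|^2}{2\gamma}+\frac\gamma2\|\xi\|^2-\sum_{i=1}^N\ln\xi_i. \tag{3.3}$$

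In what follows $C_0$ is a sufficiently large absolute integer constant.

**Algorithm 3.1.**

*Step 0.* **Initialization.** Set $\beta=\Gamma^{-C_0}$. Using Lemma 2.3, find $\bar x$ that minimizes $P=q+Y\sum_j\max\{0,\bar g_j\}$ over $\{\|x\|\le\kappa\}$ to accuracy $\beta^2/(5\kappa)$.

*Step 1.* **Termination test.** If $\beta\le\epsilon\Gamma^{-C_0}$, return $(1-\kappa^2\beta)\bar x$. Otherwise form the $\hat g_j$ at $\bar x$, set $\omega=\beta^{11/4}$, and let $\mathcal E=\{\lambda\in\mathbb R^m:\|\lambda\|\le2mY\}$.

*Step 2.* **Test of the center.** Let $\lambda^c$ be the center of $\mathcal E$.

- If $\lambda^c\notin[-\rho,Y+\rho]^m$, let $a$ be the inward normal of a violated inequality of this box and go to Step 4.
- Otherwise, if $A(\lambda^c)-I/(4\kappa)$ is not positive definite, find by symmetric elimination a vector $v\ne0$ with $\langle v,A(\lambda^c)v\rangle\le\|v\|^2/(4\kappa)$. Set $a_j=\langle v,\hat g_j''v\rangle$ and go to Step 4.

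*Step 3.* **Step calculation.** Let $w$ be the projection of $\lambda^c$ onto $[\rho,Y-\rho]^m$. Solve (3.2) by trust-region steps, using the merit functions (3.3) as described in the proof of part a) below. Set $a_j=0$ if $\hat g_j(\hat x)>0$ and $w_j=Y-\rho$, or if $\hat g_j(\hat x)<0$ and $w_j=\rho$. Set $a_j=\hat g_j(\hat x)$ for all other $j$. If $\rho\|a\|_1\le4\omega$, replace $\bar x$ by $\hat x$ and $\beta$ by $\beta^{5/4}$, and go to Step 1.

*Step 4.* **Update.** Replace $\mathcal E$ by the smallest ellipsoid containing $\{\lambda\in\mathcal E:\langle a,\lambda-\lambda^c\rangle\ge0\}$, and go to Step 2.

**Theorem 3.1.** *Assume (A1) and (A2). There is an absolute constant $C$ such that the following hold.*

*a) If $\|\bar x-x^*\|\le\beta$, the subproblem in Step 3 can be solved with at most $(2m)^C\ell^3\binom{k+\ell}{k}$ trust-region steps and $(2mn)^C\ell^3\binom{k+\ell}{k}$ operations.*

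*b) Algorithm 3.1 returns $x\in K$ with $q(x)-q(x^*)<\epsilon$. It uses $O(n^2\log\Gamma+\ell)$ evaluations and at most*
$$(2mn)^C\,\ell^4\binom{k+\ell}{k}\log\kappa \tag{3.4}$$
*operations. For every $\delta\in(0,1]$, the number of operations is at most*
$$n^C\,(2m)^{C\log(4/\delta)}\,(\log\kappa)\Big(\log\frac\kappa\epsilon\Big)^{\delta}. \tag{3.5}$$

Part a) rests on three lemmas. The first shows that a compatible function can be centered quickly, however ill-conditioned it is.

**Lemma 3.1.** *Let $\psi$ be compatible, and let $\|\psi'(0)\|\le2^\Lambda$ for a known integer $\Lambda\ge2$. In $O(m(R\log R+\log\Lambda)\log\Lambda)$ trust-region steps we can either find $y$ with $\nu_{\psi+b}(y)\le\frac14$, or establish that the minimizer of $\psi+b$ has norm greater than $R/2-1$.*

*Proof.* Let $y(\tau)$ minimize $f_\tau=\tau\psi+b$. Comparing the minimizers for two values of $\tau$ shows that $b(y(\tau))$, and hence $\|y(\tau)\|$, is nondecreasing. Start with $y=0$ and $\tau=\tau_0=2^{-\Lambda-2}$, so that $\nu_{f_\tau}(y)\le\frac14$. Repeat the following round.

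1. Take $O(\log\Lambda)$ steps to reach $\nu_{f_\tau}(y)^2\le\delta_0:=2^{-\Lambda-10}$.
2. If $\|y\|>R/2$, stop with the second conclusion, which holds by Lemma 2.1. Otherwise, if $\tau=1$, return $y$.
3. Try $\tau'=\min\{1,\theta\tau\}$ for $\theta=1+\frac1{8R}$ and for $\theta=2^{2^j}$, $j=0,1,\dots$, with $2^j\le\Lambda+2$. Replace $\tau$ by the largest $\tau'$ with $\nu_{f_{\tau'}}(y)\le\frac14$.

The first trial always succeeds, because $f'_{\theta\tau}=\theta f'_\tau-(\theta-1)b'$, $\|b'(y)\|\le2R/3$ and $f''_{\theta\tau}\succeq f''_\tau\succeq I$. It remains to count the rounds.

Let $\tau_1$ be the largest $\tau\le1$ with $\|y(\tau)\|\le2R/3$. Every round except the last has $\tau\le\tau_1$. Put $y_1=y(\tau_1)$ and $H=\psi''(y_1)$, and add a constant to $\psi$ so that $\psi(y_1)=0$. We have $\psi'(y_1)=-b'(y_1)/\tau_1$, and $\|b'\|\le6R/5$ on the ball of radius $2R/3$. So (2.2) gives
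$$\tfrac1{15}\langle h,Hh\rangle-3R^2/\tau_1\le\psi(y_1+h)\le4\langle h,Hh\rangle+3R^2/\tau_1. \tag{3.6}$$

Call $\tau_0$, $\tau_1$ and the reciprocal eigenvalues of $H$ lying between them *critical*. Suppose that $\log\tau$ has distance $\zeta\ge2$ from the set of logarithms of critical values. Then every eigenvalue of $\tau H$ is at least $2^\zeta$ or at most $2^{-\zeta}$. Let $\Pi$ be the orthogonal projector onto the eigenspaces of the first kind, and let $V(\tau)=\min f_\tau$. We claim that
$$|V(\theta\tau)-b(\Pi y_1)|=O(R^2\theta2^{-\zeta})\qquad\text{for }\tfrac12\le\theta\le2^{\zeta/2}. \tag{3.7}$$
For the upper bound, evaluate $f_{\theta\tau}$ at $\Pi y_1$ and use (3.6) and $\tau/\tau_1\le2^{-\zeta}$. For the lower bound, note that
$$b(y_1+h)\ge b(\Pi y_1+\Pi h)\ge b(\Pi y_1)-\tfrac65R\|\Pi h\|.$$
Therefore
$$f_{\theta\tau}(y_1+h)\ge b(\Pi y_1)-\tfrac65R\|\Pi h\|+\tfrac1{30}2^\zeta\|\Pi h\|^2-3R^2\theta2^{-\zeta},$$
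and minimizing over $\|\Pi h\|$ proves (3.7).

For $1\le\theta\le2^{\zeta/2}$, the current point satisfies
$$f_{\theta\tau}(y)=f_\tau(y)+2(\theta-1)\big(f_\tau(y)-f_{\tau/2}(y)\big)\le V(\tau)+\delta_0+2(\theta-1)\big(V(\tau)+\delta_0-V(\tau/2)\big).$$
By (3.7), $f_{\theta\tau}(y)-V(\theta\tau)\le O(R^22^{-\zeta/2})+2\theta\delta_0$. Since $\theta\le2^{\Lambda+2}$, this is at most $\frac1{40}$ once $\zeta\ge\zeta_0$, for some $\zeta_0=O(\log R)$. Every trial with $\theta\le2^{\zeta/2}$ then succeeds, so $\log\tau$ increases by at least $\zeta/4$.

The logarithms of the critical values determine at most $m+1$ intervals, each of length at most $\Lambda+2$. In a round with $\zeta\ge\zeta_0$, we leave the current interval, or the distance to its left end grows by a factor of at least $5/4$, or the distance to its right end is multiplied by at most $3/4$. So each interval has $O(\log\Lambda)$ such rounds. It has $O(R\zeta_0)$ other rounds, because the first trial always succeeds. □

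Until the end of the proof of part a), fix a subproblem of Step 3 with $\|\bar x-x^*\|\le\beta$. If $\|\lambda-w\|\le\rho R$, then $\|\lambda-\lambda^c\|_1\le2m\rho R$, so $\|A(\lambda)-A(\lambda^c)\|\le1/(12\kappa)$. By Step 2,
$$A(\lambda)\succeq I/(8\kappa)\qquad\text{for }\|\lambda-w\|\le\rho R .$$
Write $x_y=x(w+\rho y)$ and $A_y=A(w+\rho y)$. For $\|y\|\le R$, both $\|x_y\|$ and $\|\phi'(y)\|$ are at most $\Gamma^{O(1)}$. With $v=\rho A_y^{-1}\sum_jh_j\hat g_j'(x_y)$, differentiation gives
$$\langle h,\phi''(y)h\rangle=\langle v,A_yv\rangle,\qquad \phi'''(y)[h,h,h]=-3\rho\sum_jh_j\langle v,\hat g_j''v\rangle.$$
Since $3\rho\sqrt m\cdot2\kappa^2\cdot8\kappa\le1/R$, the function $\phi$ is compatible. Hence (3.3) is self-concordant, and it has a unique minimizer. Moreover,
$$\phi(y')-\phi(y)-\langle\phi'(y),y'-y\rangle=\mathcal L(x_y,w+\rho y')-d(w+\rho y')\ge\frac{\|x_y-x_{y'}\|^2}{16\kappa}. \tag{3.8}$$

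Let $y^\circ$ minimize $\phi$ over $[-1,1]^m$, with multiplier $\alpha^\circ\in\mathbb R^N_+$. If $T$ is the linear part of $t$, then $\phi'(y^\circ)=T^T\alpha^\circ$ and $\langle\alpha^\circ,t(y^\circ)\rangle=0$. With $\log0=-\infty$, define
$$e_{i,+1}(u)=\log t_i(y^\circ)-u_i,\qquad e_{i,-1}(u)=\log\alpha_i^\circ+u_i,$$
$$e(u)=\max_{i,s}e_{i,s}(u),\qquad B(u,r)=\{(i,s):e_{i,s}(u)\ge e(u)-r\}.$$
The number $e(u)$ is finite, since $\|t(y)\|_\infty\ge1$ for every $y$. It is the logarithm of the size of the unknown solution in the scaling $u$, and we want to make it very negative.

Call $\sigma\in\{\pm1\}^N$ *correct at $(u,r)$* if $\sigma_i=s$ for all $(i,s)\in B(u,r)$. In that case
$$e(u+\tfrac r2\sigma)=e(u)-\tfrac r2, \tag{3.9}$$
because the terms indexed by $B(u,r)$ fall by $r/2$ and the others rise by at most $r/2$. The second lemma obtains correct signs for $r=1$ from the merit function.

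**Lemma 3.2.** *Let $\|u\|_\infty=O(L)$.*

*(i) A vector that is correct at $(u,1)$ can be found in $N^{O(1)}\ell^3$ trust-region steps.*

*(ii) If $|\log\eta|=O(L)$ and $\sqrt{N\eta}\,2^{e(u)}\le1$, then a point $\hat y$ with $\|x_{\hat y}-x_{y^\circ}\|^2=O(\kappa N/\eta)$ can be found in $N^{O(1)}\ell^2$ steps.*

*Proof.* Write $F=F_{u,\eta}$, and let $(y,\xi)$ be its minimizer. Define
$$Z_\eta(y,\xi)=\big(\|y\|^2+\gamma^{-1}\|\xi-\hat t(y)\|^2+\gamma\|\xi\|^2\big)^{1/2},$$
and let $Z=Z(\eta)$ be its value at the minimizer. The function $Z_\eta$ is the norm of an affine map, and $(Z_\eta^2/2)''\preceq F''$. So $Z_\eta$ is 1-Lipschitz in every local norm of $F$. Also,
$$\|\xi\|\le Z/\sqrt\gamma,\qquad \|\hat t(y)\|\le2Z/\sqrt\gamma. \tag{3.10}$$

*The basic inequality.* Put $\hat t^\circ=\hat t(y^\circ)$, $\hat\alpha^\circ=\sqrt\eta D^{-1}\alpha^\circ$ and $z=(\hat t^\circ,\hat\alpha^\circ)$. Then $\|z\|_\infty=\sqrt\eta\,2^{e(u)}$, and complementarity gives $\|z\|\le\sqrt N\|z\|_\infty$. With $\pi=(\xi-\hat t(y))/\gamma$, the equation $F'=0$ reads
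$$\pi=\xi^{-1}-\gamma\xi,\qquad \eta\phi'(y)+b'(y)=\sqrt\eta\,T^TD\pi,$$
where $\xi^{-1}$ is taken entrywise. Let $E=\langle\phi'(y)-\phi'(y^\circ),y-y^\circ\rangle\ge0$. Since $b$ is convex and $b(y^\circ)\le m$,
$$\langle\hat t(y)-\hat t^\circ,\pi-\hat\alpha^\circ\rangle=\eta E+\langle b'(y),y-y^\circ\rangle\ge\eta E+\tfrac12\|y\|^2-m.$$
Substituting $\hat t(y)=\xi-\gamma\pi$ and $\pi=\xi^{-1}-\gamma\xi$, the left side becomes
$$N-\gamma\|\xi\|^2-\gamma\|\pi\|^2-\langle\xi,\hat\alpha^\circ\rangle-\langle\xi^{-1},\hat t^\circ\rangle+\gamma\langle\pi,\hat\alpha^\circ\rangle+\gamma\langle\xi,\hat t^\circ\rangle.$$
The Cauchy–Schwarz inequality now gives
$$\eta E+\langle\xi,\hat\alpha^\circ\rangle+\langle\xi^{-1},\hat t^\circ\rangle+\tfrac12Z^2\le2N+\sqrt\gamma\,Z\|z\|. \tag{3.11}$$

We draw two consequences. First,
$$\|z\|\le1\quad\Longrightarrow\quad Z\le3\sqrt N\ \text{ and }\ \eta E\le2N+1. \tag{3.12}$$
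Second, suppose that $2\sqrt N\le Z\le5\sqrt N$. Then (3.11) gives $\langle\xi,\hat\alpha^\circ\rangle+\langle\xi^{-1},\hat t^\circ\rangle\le\|z\|_\infty/4$. The entries of $z$ indexed by $B(u,1)$ are at least $\|z\|_\infty/2$. Hence
$$\xi_i\ge2\ \text{ if }(i,+1)\in B(u,1),\qquad \xi_i\le\tfrac12\ \text{ if }(i,-1)\in B(u,1). \tag{3.13}$$

*Centering.* Let $|\log\eta|=O(L)$. We show that in $N^{O(1)}\ell^2$ steps we can either find $(\hat y,\hat\xi)$ with $\nu_F\le\frac14$ or establish $Z>5\sqrt N$.

Up to a constant, $F(\cdot,\mathbf 1)=\psi+b$, where $\psi=\eta\phi+\|\mathbf 1-\hat t\|^2/(2\gamma)$ is compatible and $\|\psi'(0)\|\le2^{O(L)}$. Let $y'$ minimize $\psi+b$. If $Z\le5\sqrt N$, then (3.10) gives
$$\tfrac12\|y'-y\|^2\le F(y',\mathbf 1)-F(y,\xi)\le F(y,\mathbf 1)-F(y,\xi)\le\frac{\|\mathbf 1-\hat t(y)\|^2}{2\gamma}+\frac{\gamma N}2+\|\xi\|_1\le10^7N^5.$$
In particular $\|y'\|<R/2-1$.

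Apply Lemma 3.1 to $\psi$. Its second outcome proves $Z>5\sqrt N$. Otherwise, start from its output and $\xi=\mathbf 1$, and take up to $40(10^7N^5+1)$ steps on $F$. By Lemma 2.1, either $\nu_F\le\frac14$ is reached or $Z>5\sqrt N$.

*Proof of (ii).* Here $\|z\|\le1$, so centering succeeds by (3.12). Inequalities (3.8) and (3.12) give $\|x_y-x_{y^\circ}\|^2=O(\kappa N/\eta)$. Since $F'(y,\xi)=0$ and $F-\eta\phi$ is convex, (3.8) also gives
$$\frac{\eta\|x_{\hat y}-x_y\|^2}{16\kappa}\le F(\hat y,\hat\xi)-F(y,\xi)\le\frac1{16}.$$
The triangle inequality proves (ii).

*Proof of (i).* Call $\eta$ *low* if centering returns a point with $Z_\eta(\hat y,\hat\xi)\le4\sqrt N$, and *high* otherwise. A returned value is within $\frac13$ of $Z(\eta)$. So low implies $Z(\eta)\le5\sqrt N$, and high implies $Z(\eta)\ge\frac72\sqrt N$.

We have $e(u)\le O(L)$, so (3.12) provides a known low value $\eta=2^{-O(L)}$. We also have $\|\hat t(y)\|\ge\sqrt\eta\,2^{-\|u\|_\infty}$, so (3.10) provides a known high value $\eta=2^{O(L)}$. After $O(\ell+\log N)$ bisections by geometric means, we have a low $\eta$ and a high $\theta\eta$ with $1<\theta\le1+1/(32\sqrt N)$.

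Up to a constant,
$$F_{u,\theta\eta}(y,\sqrt\theta\,\xi)=\theta F_{u,\eta}(y,\xi)-(\theta-1)\Big(b(y)-\sum_i\ln\xi_i\Big).$$
The Hessian of this function dominates $\mathrm{diag}(I,\xi^{-2})$. At the minimizer of $F_{u,\eta}$ we have $\|y\|\le5\sqrt N$, so its decrement there is at most
$$(\theta-1)\big(\|b'(y)\|^2+N\big)^{1/2}\le8\sqrt N(\theta-1)\le\tfrac14.$$
Hence $Z(\theta\eta)\le\sqrt\theta\,Z(\eta)+\frac13$, which forces $Z(\eta)\ge2\sqrt N$. Thus (3.13) holds at $\eta$. Lemma 2.1 gives $|\xi_i-\hat\xi_i|\le\hat\xi_i/3$. So the vector with $\sigma_i=+1$ exactly when $\hat\xi_i\ge1$ is correct at $(u,1)$. □

Using Lemma 3.2 directly in (3.9) would take a number of calls linear in $L$. The third lemma avoids this. It is a variant of the labeling recursion of [10, 11], in which the two monotone passes are replaced by one pass of constant length with position-dependent masses.

**Lemma 3.3.** *Let $r_0=2^j$ with $j\ge0$ an integer. A vector that is correct at $(0,r_0)$ can be found with at most $M=513^k\binom{k+j}{k}$ calls to Lemma 3.2(i) and $O(NM)$ further operations. All calls are at points $u\in\frac1{64}\mathbb Z^N$ with $\|u\|_\infty\le8r_0$.*

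*Proof.* Give the pairs $(i,s)$ positive masses $\mu_{i,s}$, with the product $\mu_{i,+1}\mu_{i,-1}$ independent of $i$. We define a procedure $\mathrm{Label}(u,r,\mu)$. Call its input *admissible* if the total mass $\mu(B(u,16r))$ is at most 1. We shall show that on admissible inputs the output is correct at $(u,r)$.

If the common product exceeds 1, return $\sigma_i=+1$ when $\mu_{i,+1}\le1$ and $\sigma_i=-1$ otherwise. If it does not and $r\le1$, return the vector of Lemma 3.2(i). In the remaining case proceed as follows.

1. Set $p=u$. Repeat 512 times: compute $\sigma=\mathrm{Label}(p,r/64,\mu^p)$, where
$$\mu^p_{i,s}=\mu_{i,s}\,(1.05)^{1+s(p_i-u_i)/r},$$
and replace $p$ by $p+r\sigma/128$.
2. Compute $\sigma'=\mathrm{Label}(p,r/2,\mu)$. Put $\mu'_{i,s}=\frac23\mu_{i,s}$ if $s=\sigma_i'$, and $\mu'_{i,s}=2\mu_{i,s}$ otherwise.
3. Compute $\sigma''=\mathrm{Label}(u,r,\mu')$. At coordinate $i$, return the sign of $p_i-u_i$ if $|p_i-u_i|\ge3r$, and return $\sigma_i''$ otherwise.

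We start from $\mathrm{Label}(0,r_0,\mu)$ with all masses equal to $1/(2N)$. This input is admissible.

*Cost.* One recursive call halves $r$ and keeps the masses. The other 513 do not increase $r$ and multiply the common product by at least $1.05^2$. Since $1.05^{2k}>4N^2$, a branch contains at most $k$ calls of the latter kind and at most $j$ of the former. Pascal's rule bounds the number of leaves by $M$. Always $\|p-u\|_\infty\le4r$, and the base point moves only in calls whose scale is at most $r/2$. Each move is a multiple of $\frac1{64}$, since $r\ge2$ outside the base cases. This gives the claim about the query points. The powers of $1.05$ need only square roots, products and quotients.

*Correctness.* Let the input be admissible. In the first base case, each pair in $B(u,r)$ has mass at most 1 and its opposite has mass greater than 1, so the output is correct. The second base case is immediate.

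For the induction step, $\|p-u\|_\infty\le4r$ gives
$$B(p,8r)\subseteq B(u,16r). \tag{3.14}$$
Call an iteration of item 1 *good* if $\mu^p(B(p,r/4))\le1$, that is, if its call is admissible. By induction and (3.9), a good iteration decreases $e(p)$ by exactly $r/128$. No term $e_{i,s}(p)$ decreases by more. So a good iteration removes no pair from $B(p,r')$, for any fixed $r'$.

Suppose that $e(p)\ge e(u)+5r/4$. Every $(i,s)\in B(p,r/4)$ then has
$$s(p_i-u_i)=e_{i,s}(u)-e_{i,s}(p)\le-r,$$
so $\mu^p_{i,s}\le\mu_{i,s}$. By (3.14), the iteration is good. Since one iteration raises $e(p)$ by at most $r/128$, we have $e(p)<e(u)+2r$ throughout. For the final $p$ and every $(i,s)\in B(u,r)$, it follows that
$$s(p_i-u_i)\ge e(u)-r-e(p)>-3r. \tag{3.15}$$
Thus the first rule in item 3 never gives such a pair the wrong sign.

If all iterations are good, then $e(p)=e(u)-4r$. The first inequality in (3.15) gives $s(p_i-u_i)\ge3r$, and the output is correct.

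Otherwise, consider the last iteration that is not good. Before it, $\mu(B(p,r/4))>1.05^{-5}>\frac34$. After it, these pairs lie in $B(p,r/2)$, and the later good iterations keep them there. So the final $p$ satisfies $\mu(B(p,r/2))>\frac34$. By (3.14) the call in item 2 is admissible, so the masses of these pairs are multiplied by $\frac23$. Therefore
$$\mu'(B(u,16r))\le2-\tfrac43\,\mu(B(p,r/2))<1.$$
By induction $\sigma''$ is correct at $(u,r)$, and by (3.15) so is the output. □

**Proof of Theorem 3.1 part a).** Step 1 ensures $\omega\ge2^{-O(L)}$. Let $L_1=O(L)$ be an integer to be chosen below. Since $e(0)=O(\log\Gamma)$, we can choose a power of two $r_0=O(L)$ with $r_0/2\ge e(0)+L_1$.

Compute $\sigma$ by Lemma 3.3 and put $u=r_0\sigma/2$. By (3.9), $e(u)\le-L_1$. Lemma 3.2(ii) with $\eta=4^{L_1}/N$ then gives $\hat x=x_{\hat y}$ with
$$\|\hat x-x_{y^\circ}\|\le\Gamma^{O(1)}2^{-L_1}.$$
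The affine function $\mathcal L(x_{y^\circ},\cdot)$ is the tangent of $d$ at a maximizer of $d$ over $C_w$. Hence $\max_{C_w}\mathcal L(x_{y^\circ},\cdot)=\max_{C_w}d$. Between $\hat x$ and $x_{y^\circ}$, the functions $\mathcal L(\cdot,\lambda)$ with $\lambda\in C_w$ have Lipschitz constant $\Gamma^{O(1)}$. So a large enough $L_1=O(L)$ gives (3.2).

We have $513^k=(2m)^{O(1)}$ and $\log r_0\le\ell+O(1)$. Hence $M\le(2m)^{O(1)}\binom{k+\ell}{k}$, and Lemma 3.2 gives the bound on the number of steps. Each step requires a factorization of $A_y$ and a linear system of order at most $3m$, and so $(2mn)^{O(1)}$ operations. Each required power of 2 is formed in $O(\ell)$ operations by repeated squaring and square roots. □

The last lemma shows that each model needs few subproblems and improves the current point superlinearly.

**Lemma 3.4.** *Suppose that $\|\bar x-x^*\|\le\beta$ in Step 1 and the algorithm does not stop. Then it returns to Step 1 after $O(m^2\log\Gamma)$ passes through Step 2, and the accepted point satisfies $\|\hat x-x^*\|\le\beta^{5/4}$.*

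*Proof.* For large $C_0$, (3.1) gives $A(\lambda^*)\succeq I/(2\kappa)$. Taylor's theorem gives
$$|\hat g_j(x^*)-\bar g_j(x^*)|\le\Gamma^{O(1)}\beta^3,\qquad \|\nabla_x\mathcal L(x^*,\lambda^*)\|\le\Gamma^{O(1)}\beta^2,$$
with exponents independent of $C_0$. Consequently $d(\lambda^*)\ge q(x^*)-\Gamma^{O(1)}\beta^3$. On every cube $C_w\subseteq[0,Y]^m$ of Step 3, we also have $d(\lambda)\le\mathcal L(x^*,\lambda)\le q(x^*)+\Gamma^{O(1)}\beta^3$. Thus, for large $C_0$,
$$\max_{C_w}d\le d(\lambda^*)+\omega,\qquad \|x(\lambda^*)-x^*\|\le\Gamma^{O(1)}\beta^2. \tag{3.16}$$

Let $W=\lambda^*+[-\rho/2,\rho/2]^m$, which lies in the initial ellipsoid. We show that whenever Step 4 is reached, $\langle a,\lambda-\lambda^c\rangle>0$ for all $\lambda\in W$. In particular $a\ne0$. For the first cut of Step 2 this is clear. For the second it follows from
$$A(\lambda)\succeq\Big(\frac1{2\kappa}-\kappa^2m\rho\Big)I\succ\frac I{4\kappa}\qquad(\lambda\in W).$$

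In Step 3 put $\hat\lambda_j=w_j+\rho\,\mathrm{sign}\,\hat g_j(\hat x)$. By (3.2) and (3.16), $\mathcal L(\hat x,\hat\lambda)\le d(\lambda^*)+2\omega$. For the entries of $a$ that were set to zero, $\hat g_j(\hat x)(\lambda_j^*-\hat\lambda_j)\le0$, because $\lambda^*\in[0,Y]^m$. Hence
$$\frac{\|\hat x-x(\lambda^*)\|^2}{4\kappa}\le\mathcal L(\hat x,\lambda^*)-d(\lambda^*)\le2\omega+\langle a,\lambda^*-\hat\lambda\rangle. \tag{3.17}$$
If $a_j>0$, then $w_j<Y-\rho$, and so $w_j\ge\lambda_j^c$. Likewise $a_j<0$ implies $w_j\le\lambda_j^c$. Therefore $\langle a,\hat\lambda-\lambda^c\rangle\ge\rho\|a\|_1$. When $\rho\|a\|_1>4\omega$, (3.17) gives, for $\lambda\in W$,
$$\langle a,\lambda-\lambda^c\rangle\ge-\tfrac\rho2\|a\|_1-2\omega+\rho\|a\|_1>0.$$

So $W\subseteq\mathcal E$ at all times. By Lemma 2.3 there are at most $O(m^2\log(mY/\rho))=O(m^2\log\Gamma)$ updates before a point is accepted. At acceptance, the right side of (3.17) is at most $2\omega+4Y\omega/\rho$. With (3.16), this gives $\|\hat x-x^*\|\le\Gamma^{O(1)}\beta^{11/8}\le\beta^{5/4}$ for large $C_0$. □

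**Proof of Theorem 3.1 part b).** The function $P$ dominates the convex function $q+\sum_j\lambda_j^*\bar g_j$. Both equal $q(x^*)$ at $x^*$, and $x^*$ minimizes the latter. By (3.1), the Hessian of the latter is at least $I/(2\kappa)$ within distance $\beta=\Gamma^{-C_0}$ of $x^*$. Thus $\|x-x^*\|\ge\beta$ implies $P(x)\ge P(x^*)+\beta^2/(4\kappa)$. So Step 0 gives $\|\bar x-x^*\|\le\beta$, using $O(n^2\log\Gamma)$ evaluations.

Lemma 3.4 preserves this inequality. Each acceptance multiplies $\log(1/\beta)$ by $5/4$, so Step 1 is visited $O(\ell)$ times, with at most one evaluation per visit. At termination $g_j(\bar x)\le\kappa\beta$. By convexity, the output $x=(1-\kappa^2\beta)\bar x$ satisfies
$$g_j(x)\le(1-\kappa^2\beta)\kappa\beta-\kappa\beta\le0.$$
Also $q(x)-q(x^*)\le\Gamma^{O(1)}\beta<\epsilon$ for large $C_0$.

There are $O(\ell m^2\log\Gamma)$ subproblems in total, so part a) gives (3.4) after enlarging $C$. For $0<s<1$, the binomial theorem gives $\binom{k+\ell}{k}\le s^{-k}(1-s)^{-\ell}$. Taking $s=\delta/4$ yields
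$$\binom{k+\ell}{k}\le(4/\delta)^k\,2^{\delta\ell/2}.$$
Moreover $\ell^4=O(\delta^{-4}2^{\delta\ell/2})$, $(4/\delta)^k=(2m)^{O(\log(4/\delta))}$ and $2^\ell\le2mn\log(\kappa/\epsilon)$. These estimates give (3.5), with a further enlargement of $C$. □

We close with the limits of the result. The theorem counts exact real operations and makes no claim about bit complexity. The exponents of $m$ are large and have not been optimized, so the bound improves on the standard ones only at very high accuracy. Condition (A2) is what allows the dual function to be continued to slightly negative multipliers in (3.3). Enforcing it by adding a term of order $\epsilon\|x\|^2$ to the objective would make $\log\kappa$ of order $\log\frac1\epsilon$ and cancel the gain. The theorem therefore does not cover every semidefinite $Q$, nor sets known only through a barrier.
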